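# Any Accuracy Gap Suffices: The Exact Gain of Delta Learning from Arbitrary Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model can improve by learning to prefer one weak teacher over a weaker one. Geng et al. (2025) proved this for linear classification of Gaussian inputs, provided that both teachers are also linear. We remove that requirement. Our teachers may be nonlinear, randomized and correlated with each other, as long as their accuracies differ by at least Δ and the student's error is generic relative to their difference. In high dimensions, we prove that the best guaranteed outcome is exactly

$$\cot^2\big(\pi\,\mathrm{err}_{\rm after}\big)=\cot^2\big(\pi\,\mathrm{err}_{\rm before}\big)+\tan^2(\pi\Delta/2).$$

We also determine how this gain grows when the teachers rarely disagree. In dimension $d$, any fixed fraction of the displayed gain is attainable from $O(d/\Delta^2)$ preference pairs, which is optimal up to a factor $\log(1/\Delta)$. The usual preference update can hurt in this setting, but SGD on a corrected loss attains the optimal gain with cost linear in $d$. That cost includes a factor exponential in $(\mathrm{err}_{\rm before}/\Delta)^2$, and we prove that methods based on approximate gradients cannot avoid it.

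## 1 Introduction

Practitioners seldom know much about a weak supervisor beyond its benchmark score. The delta learning recipe of Geng et al. (2025) asks for little more: take two weak models, mark the better model's outputs as chosen and the other's as rejected, and tune a stronger student on the pairs.

The theorem behind this recipe assumes much more. Theorem 6.1 and Corollary 6.2 of Geng et al. give a cosine gain of $\Theta(\kappa^2)$, where $\kappa$ measures the teachers' gap, when both teachers are linear classifiers on the student's own features. Linearity is what turns an accuracy gap into a useful direction in parameter space. The later single-teacher theorem of Geng, Hansen and Li (2026) also assumes it. A teacher with its own architecture, or a human annotator, supplies no such direction. This raises a question: *how much is an accuracy gap worth when nothing else is known about the teachers?*

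In this paper, we answer the question exactly for Gaussian inputs. Every positive gap improves a generic student in high dimensions (Theorem 3.1), and no learner can guarantee a larger gain than ours (Corollary 3.2). The proof shows that a *linear* teacher of guaranteed quality can be extracted from any pair, and then averages it with the student.

We next make this extraction algorithmic. Learning a halfspace from arbitrary labels is hard in general, but here the student can stand in for the unknown ground truth inside the loss. SGD on the resulting objective attains the optimal gain without early stopping (Theorem 3.3). Lower bounds show that the costs of both learners have the right form (Section 4).

Taken together, these results show that the useful information in a delta comes from the accuracy gap itself. The form of the teachers governs how difficult that information is to extract.

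## 2 A Warm-up Example

We first show that the existing procedure does not extend to general teachers.

**Setup.** Let $x\sim\mathcal N(0,I_d)$ have label $y^*=\operatorname{sign}\langle\theta^*,x\rangle$, where $\|\theta^*\|=1$. The teachers give labels $y_c,y_r\in\{\pm1\}$, and we call

$$Y=(y_c-y_r)/2\in\{-1,0,1\}$$

the *delta*. For a logistic model, the naive preference loss of Geng et al. is $-\log p_\theta(y_c|x)+\log p_\theta(y_r|x)=-Y\langle\theta,x\rangle$. Its population update is therefore $\mathbb E[Yx]$.

Let the chosen teacher err exactly on the 30% of inputs with the largest margin $|\langle\theta^*,x\rangle|$. Let the rejected teacher err exactly on the 40% with the smallest margin. Their accuracies are 70% and 60%.

**Results.** Margins in the first set exceed 1.03, and margins in the second are below 0.53. Hence $\mathbb E[Yx]=\mu\theta^*$ with $\mu\le0.4(0.53)-0.3(1.03)<0$. Training subtracts a multiple of the ground truth, so the student gets worse at every step. Reversing the update is no general remedy: shrinking the first set until $\mu=0$ removes the update altogether while widening the gap.

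## 3 Delta Learning from Arbitrary Teachers, Provably

### 3.1 Setup and Notation

**Preliminaries.** Inputs and true labels are as in Section 2, so a linear model has error $\mathrm{err}(\theta)=\angle(\theta,\theta^*)/\pi$. We write $Z,Z'$ for independent standard normals and $C$ for sufficiently large absolute constants.

**Teachers.** The law of $(y_c,y_r)$ given $x$ is arbitrary. For $0<\Delta<\rho\le1$, the teachers form a *$(\Delta,\rho)$-pair* if

$$\Pr[y_r\ne y^*]-\Pr[y_c\ne y^*]=\mathbb E[Yy^*]\ge\Delta,\qquad \Pr[y_c\ne y_r]\le\rho .$$

The second condition is vacuous when $\rho=1$.

**Student.** The student is $\theta_0=\alpha\theta^*+\beta u$, where $u\perp\theta^*$ is a unit vector, $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. It may be far stronger than both teachers. Set

$$a=\alpha/\beta=\cot(\pi\,\mathrm{err}(\theta_0)),\qquad z=\theta_0/\alpha=\theta^*+u/a .$$

A learner receives $\theta_0,\alpha,\Delta,\rho$ and i.i.d. triples $(x,y_c,y_r)$. It sees no true labels.

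Some separation between the student and the delta is necessary. If $y_c$ is the student's own prediction and $y_r=-y_c$, the gap is positive but the data contain nothing new. We call the student *$m$-generic* if $\theta^*$ and the law of $(x,Y)$ are fixed, and $u$ is drawn independently of the samples $(x_i,Y_i)$ with $\mathbb E[uu^\top]\preceq I/m$. A uniform $u$ has $m=d-1$. Only the delta is constrained, so the teachers may copy the student's mistakes wherever they agree.

This includes the random model of Geng et al., who fix the student and draw linear teachers uniformly at given accuracies. A uniform rotation of their whole problem about $\theta^*$ makes $u$ uniform and independent of the teachers. Any learner becomes insensitive to this rotation if it first rotates its input at random.

**The value of a gap.** Define $t_\rho\geq 0$ by $\Pr[|Z|\ge t_\rho]=\rho$, and let

$$\Psi_\rho(\lambda)=\Pr\big[\,|Z'|\le\lambda|Z|,\ |Z|\ge t_\rho\,\big].$$

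This function increases continuously and strictly from 0 to $\rho$ on $[0,\infty)$. Put $\Lambda(\Delta,\rho)=\Psi_\rho^{-1}(\Delta)$. Since $\Psi_\rho(\lambda)\le\Psi_1(\lambda)=\frac2\pi\arctan\lambda$,

$$\Lambda(\Delta,\rho)\ge\Lambda(\Delta,1)=\tan(\pi\Delta/2).$$

### 3.2 An Accuracy Gap Suffices

Fix tolerances $\varepsilon\in(0,\Delta)$ and $\nu,\delta\in(0,1)$, and set

$$\lambda=\Lambda(\Delta-\varepsilon,\rho),\qquad s=\frac{\lambda}{\sqrt{1+\lambda^2}},\qquad N=1+a^2+\lambda^2 .$$

Both of our learners extract a vector $v$ from the pairs and return

$$\hat\theta=\frac{a^2z+(1+\lambda^2)\,v}{N}.\tag{1}$$

**Theorem 3.1 (Delta learning from arbitrary teachers).** *There is a learner with the following guarantee for every $(\Delta,\rho)$-pair. If it receives $n$ triples and the student is $m$-generic, where*

$$n\ge\frac{C(d+\log(1/\delta))}{\varepsilon^2},\qquad m\ge\frac{C}{\delta\alpha^2\varepsilon^6\nu^2},$$

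*then with probability at least $1-\delta$,*

$$\|\hat\theta-\theta^*\|^2\le\frac1{1+a^2+\lambda^2}+\nu .\tag{2}$$

When the right side of (2) is below 1, the angle between $\hat\theta$ and $\theta^*$ is acute and its squared sine obeys the same bound. The student starts with squared sine $1/(1+a^2)$.

Let $\mathcal R_{d,n}$ be the minimax expected error for uniform $u$. Here the infimum is over all learners that output a linear model from $n$ triples, and the supremum is over all $\theta^*$ and all $(\Delta,\rho)$-pairs.

**Corollary 3.2 (Exact gain).** *Fix $\alpha,\Delta,\rho$. If $d\to\infty$ and $n/d\to\infty$, then*

$$\mathcal R_{d,n}\longrightarrow\frac1\pi\operatorname{arccot}\sqrt{\cot^2(\pi\,\mathrm{err}(\theta_0))+\Lambda(\Delta,\rho)^2}.$$

**Remark 1 (Linear teachers).** Suppose the teachers are linear, with cosines $\alpha_c>\alpha_r$ to $\theta^*$. In high dimensions, the quantity $\kappa$ of Geng et al. tends to $(\alpha_c-\alpha_r)\beta^2$. We have $\Delta\ge(\alpha_c-\alpha_r)/\pi$, so $\Lambda\ge(\alpha_c-\alpha_r)/2$. Corollary 3.2 raises the squared cosine by $\beta^4\Lambda^2/(1+\beta^2\Lambda^2)$, and hence raises the cosine by at least $\kappa^2/16$. Their high-dimensional rate is thus a special case.

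**Remark 2 (One teacher).** Apply the corollary to $(y_c,-y_c)$, where $y_c$ is any teacher with error $e_c\in(0,1/2)$ that is independent of the student. The gain in $\cot^2$ is exactly $\cot^2(\pi e_c)$. For example, *every* such 70%-accurate teacher lifts an 80%-accurate student to at least 81.8%. The worst case is a halfspace (Appendix D.1), so linear teachers are the least informative teachers of their accuracy.

**Remark 3 (Other inputs).** The upper bounds hold for every spherically symmetric input law with no atom at 0. Resampling the radius makes $x$ Gaussian, preserves $y^*$, and only randomizes the teachers.

### 3.3 SGD Attains the Same Gain

The learner of Theorem 3.1 searches over subspaces. We now replace this search by gradient descent.

**A corrected loss.** Let $\Omega=6/\varepsilon$. Let $k(t)=(1-|t|)\cos\pi t+\frac1\pi\sin\pi|t|$ for $|t|\le1$, and $k(t)=0$ otherwise. For $v\in\mathbb R^d$, define the score

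$$\ell_v(x)=\frac2\pi\int_0^\Omega k(\omega/\Omega)\,e^{\omega^2(\|v\|^2-1)/2}\,\frac{\sin(\omega\langle v,x\rangle)}{\omega}\,d\omega .\tag{3}$$

For $\|v\|\le1$, this is a smoothed version of $\operatorname{sign}\langle v,x\rangle$. At $v=z$, the exponential factor compensates for the student's error. Our preference loss is

$$\mathcal L(v;x,Y)=-Y\int_0^1\frac{\ell_{z+t(v-z)}(x)-\ell_z(x)}{t}\,dt .$$

Replacing (3) by $\langle v,x\rangle$ recovers the naive loss, up to a term that does not depend on $v$.

**Training procedure.** Start at $v_0=0$. Let $\hat q_t$ be the average of $-\nabla_v\mathcal L(v_t;x,Y)$ over a fresh batch of size $B$. Update

$$v_{t+1}=\Pi\big(v_t+\eta(\hat q_t-\tfrac\varepsilon2v_t)\big),\tag{4}$$

where $\Pi$ projects onto the ball of radius $s$ about 0. Return (1) with $v=v_T$.

**Measuring overlap.** Let $A_j$ be the symmetric Hermite coefficient tensors of $g(x)=\mathbb E[Y|x]$, normalized so that

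$$\mathbb E\big[g(x)e^{\langle\xi,x\rangle-\|\xi\|^2/2}\big]=\sum_{j\ge0}\frac{\langle A_j,\xi^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_{j\geq 0}\|A_j\|_F^2=\mathbb E g^2\le1 .\tag{5}$$

Write $A_j[h]$ for the contraction of one index with a vector $h$. Define the positive semidefinite matrix $M$ by

$$\|h\|_M^2=h^\top Mh=\sum_{j\ge1}\|A_j[h]\|_F^2 .$$

By (5), $\operatorname{tr}M\le1$ for every pair of teachers. For linear teachers, $A_1[u]$ is proportional to the noise term in Condition C1 of Geng et al.

**Theorem 3.3 (SGD).** *Let $L=\Omega(1+\Omega/\alpha)e^{\Omega^2/(2a^2)}$ and $\zeta=\varepsilon\nu/32$. Fix any $(\Delta,\rho)$-pair and any student with*

$$\|u\|_M\le\alpha\zeta/L.\tag{6}$$

*Take $\eta=\varepsilon/(16L^2)$, any $T\ge64L^2/\varepsilon^2$, and $B\ge CL^2(d+\log(T/\delta))/\zeta^2$. Then (2) holds with probability at least $1-\delta$.*

**Corollary 3.4.** *An $m$-generic student satisfies (6) with probability at least $1-L^2/(\alpha^2\zeta^2m)$.*

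This is Markov's inequality, because $\mathbb E\|u\|_M^2\le\operatorname{tr}M/m$. For constant $\delta$, the smallest allowed $T$ and $B$ use

$$d\cdot\mathrm{poly}\big(1/(\alpha\varepsilon\nu)\big)\cdot e^{72/(a\varepsilon)^2}$$

pairs in total. Each example's gradient is a linear combination of $x$, $z$ and $v_t$. Computing it takes $O(d)$ operations and three two-dimensional integrals.

### 3.4 Proof Sketch

Let $F(v)=\mathbb E[Y\ell_v(x)]$. The accuracy gap makes $F(\theta^*)$ nearly $\Delta$, while $F\le\Delta-\varepsilon$ on the ball of radius $s$. Since $\operatorname{tr}M\le1$, the function $F$ depends appreciably on only a few directions. The projection of $\theta^*$ onto these directions must therefore have length at least $s$. A generic student has almost no error along them, so its own projection reveals that of $\theta^*$.

For SGD, condition (6) gives $F(z)\approx F(\theta^*)$. The loss is built so that its negative population gradient $q(v)$ satisfies $\langle q(v),z-v\rangle=F(z)-F(v)$. Every step inside the ball then has a positive component toward $\theta^*$. Full proofs are in Appendices A–C.

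## 4 Analysis

We examine three ways one might hope to do better. Throughout, $u$ is uniform, and $d\to\infty$ with all parameters other than $n$ fixed. Proofs are in Appendix D.

### 4.1 Can any learner gain more?

**Theorem 4.1.** *There is a distribution over $\theta^*$ and deterministic $(\Delta,\rho)$-pairs under which every learner, even with unlimited data, has*

$$\mathbb E\,\mathrm{err}(\hat\theta)\ge\tfrac1\pi\operatorname{arccot}\sqrt{a^2+\Lambda(\Delta,\rho)^2}-o(1).$$

In the extremal pair, the chosen teacher is a halfspace. The rejected teacher contradicts it exactly where it is most confident.

### 4.2 Can fewer pairs suffice?

**Theorem 4.2.** *Let $\nu\in(0,1/2]$ and $32\Delta^2\log(1/\nu)\le\beta^2$. If*

$$n\le\frac{\beta^2d}{256\,\Delta^2\log(1/\nu)},$$

*then for every learner there are a $\theta^*$ and a $(\Delta,1)$-pair with $\mathbb E\cos(\hat\theta,\theta^*)\le\alpha+\nu+o(1)$.*

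For a fixed student and small $\Delta$, Theorem 3.1 gains order $\Delta^2$ in cosine from $O(d/\Delta^2)$ pairs. Taking $\nu=\Delta^3$ shows that such a gain requires at least order $d/(\Delta^2\log(1/\Delta))$ pairs.

### 4.3 Can gradient methods avoid the exponential factor?

A *gradient query* is a map $\phi(x,y_c,y_r)\in\mathbb R^d$ such that $\mathbb E_x\langle\phi(x,y,y'),h\rangle^2\le1$ for all fixed labels $y,y'$ and unit vectors $h$. A *$\tau$-accurate oracle* returns $\mathbb E\phi$ up to an arbitrary error of Euclidean norm at most $\tau$. Queries may be adaptive, so this covers any sequence of suitably scaled losses in $d$ parameters.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that the following holds for $\Delta\le1/4$ and $\tau=2e^{-c_0\beta^2/\Delta^2}$. For every learner that accesses the data only through at most $e^d$ gradient queries, there are a $\theta^*$, a $(\Delta,1)$-pair and a $\tau$-accurate oracle with $\mathbb E\cos(\hat\theta,\theta^*)\le\alpha+o(1)$.*

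The proof of Theorem 3.3 works with any oracle of accuracy $\zeta/(2L)$. For $\varepsilon=\Delta/2$, this is $e^{-72\beta^2/(\alpha\Delta)^2}$ up to polynomial factors. For students that are at least 75% accurate, both exponents are of order $(\mathrm{err}(\theta_0)/\Delta)^2$. Thus the gap is cheap to exploit when it is comparable to the student's own error, and can be expensive when it is much smaller.

## 5 Related Work

**Delta learning.** Our problem and the role of uncorrelated errors come from Geng et al. (2025). Later work studies what deltas encode (Lee et al., 2026), how to merge several of them (Sun et al., 2026), and the biases introduced by a fixed pair of generators (Curci et al., 2026). To our knowledge, no earlier result guarantees a gain from an accuracy gap between arbitrary teachers.

**Weak-to-strong generalization.** Following Burns et al. (2023), Charikar et al. (2024) and Lang et al. (2024) give conditions under which a student surpasses a general teacher. We ask the student to surpass its own starting point. The closest result of that kind is by Geng, Hansen and Li (2026), who analyze ordinary finetuning on one linear teacher under approximately elliptical inputs. Their input assumption is broader than ours, while we allow any teacher and identify the optimal gain.

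**Agnostic learning.** The idea that a few high-influence Hermite directions control the correlation of arbitrary labels with halfspaces is due to Diakonikolas et al. (2021a); see also Tikhonov and Vasilyan (2026). Appendix B adapts it. Those works seek a halfspace that fits the labels, whereas we seek one closer to the truth than the student. Without a student, agnostic learning to excess error $\varepsilon$ has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al., 2021b).

**Borrowed tools.** Equation (1) is inverse-variance weighting. The score (3) is a deconvolution kernel in the sense of Stefanski and Carroll (1990), built on the window of Bohman (1960). Averaging a gradient along a segment is familiar from integrated gradients (Sundararajan et al., 2017), and our potential argument is in the style of the perceptron analysis (Novikoff, 1962). Periodic hard instances and approximate gradient oracles follow Shamir (2018). Theorem 4.2 uses the second moment method for planted problems, as in Banks et al. (2018).

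## 6 Conclusion

An accuracy gap between any two teachers improves a generic linear student in high dimensions. Its worst-case value is exactly $\Lambda(\Delta,\rho)^2$, added to the student's squared cotangent, and SGD on a corrected preference loss attains it.

**Limitations.** Our learners differ from DPO and need the student's accuracy and a lower bound on the gap. The student and ground truth remain linear. The dimension requirements are not optimized, and the one in Corollary 3.4 is exponential in $1/(a\varepsilon)^2$. For linear teachers in moderate dimension, the theorem of Geng et al. therefore covers cases that ours do not. Theorem 4.3 concerns adversarial gradient errors and does not rule out every efficient algorithm that inspects individual samples.

## Appendix A: Supporting Lemmas

We use two standard facts (see Vershynin, 2018, Chapters 2, 4 and 8). Each holds for $n$ i.i.d. samples with probability at least $1-\delta$.

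- **(F1)** Over a class of events of VC dimension at most $d$, all empirical frequencies are within $C\sqrt{(d+\log(1/\delta))/n}$ of their probabilities.
- **(F2)** If all unit marginals of a random vector in $\mathbb R^d$ have sub-Gaussian norm at most $K$, its sample mean is within $CK\sqrt{(d+\log(1/\delta))/n}$ of its mean in Euclidean norm.

Let $G(\theta)=\mathbb E[Y\operatorname{sign}\langle\theta,x\rangle]$ and $F(v)=\mathbb E[Y\ell_v(x)]$. By assumption, $G(\theta^*)\ge\Delta$.

**Lemma A.1.** *For every $(\Delta,\rho)$-pair:*

*(a) If $\|\theta\|=1$, then $|F(\theta)-G(\theta)|\le\varepsilon/2$.*

*(b) If $\|v\|\le s$, then $F(v)\le\Delta-\varepsilon$.*

*(c) If $R\ge1$ and $\|v\|\le R$, then for every $h$,*

$$|\langle\nabla F(v),h\rangle|\le L_R\|h\|_M,\qquad L_R=\Omega(1+\Omega R)e^{\Omega^2(R^2-1)/2}.$$

*Proof.* The function $k$ is the autocorrelation of $\sqrt2\cos(\pi t)\mathbf 1\{|t|\le\frac12\}$, with $k(0)=1$ and $k''(0)=-\pi^2$. It is therefore the characteristic function of a symmetric random variable $W$ with $\mathbb EW^2=\pi^2$. In particular, $|k|\le1$. Take $W$ and $Z'$ independent of each other and of the data.

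For $\|v\|\le1$, put $\sigma=\sqrt{1-\|v\|^2}$. The variable $\sigma Z'+W/\Omega$ has characteristic function $k(\omega/\Omega)e^{-\omega^2\sigma^2/2}$. Fourier inversion gives

$$\ell_v(x)=\mathbb E_{Z',W}\operatorname{sign}\big(\langle v,x\rangle+\sigma Z'+W/\Omega\big).\tag{7}$$

(a) Here $\sigma=0$. Adding a constant $t$ changes the sign of a standard normal with probability at most $|t|/\sqrt{2\pi}$. Thus

$$|F(\theta)-G(\theta)|\le\frac{2\,\mathbb E|W|}{\Omega\sqrt{2\pi}}\le\frac{\sqrt{2\pi}}{\Omega}\le\frac\varepsilon2 .$$

(b) Since $F(0)=0$, assume $v\ne0$ and put $Z=\langle v,x\rangle/\|v\|$. Let $\psi(t)=\Pr[|Z'|\le\lambda t]$. By (7) and symmetry,

$$|\ell_v(x)|=\Pr_{Z',W}\big[|\sigma Z'+W/\Omega|\le|\langle v,x\rangle|\big]\le\Pr_{Z'}\big[|\sigma Z'|\le|\langle v,x\rangle|\big]\le\psi(|Z|).$$

The first inequality holds because shifting a centered interval lowers its Gaussian measure. The second uses $\|v\|/\sigma\le\lambda$. Since $|Y|\le1$, $\mathbb E|Y|\le\rho$ and $\psi$ is increasing,

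$$F(v)\le\rho\,\psi(t_\rho)+\mathbb E\big(\psi(|Z|)-\psi(t_\rho)\big)_+=\mathbb E\big[\psi(|Z|)\mathbf 1\{|Z|\ge t_\rho\}\big]=\Psi_\rho(\lambda)=\Delta-\varepsilon .$$

(c) Let $H(\xi)=e^{\|\xi\|^2/2}\,\mathbb E[g(x)\sin\langle\xi,x\rangle]$. Both sides of the first identity in (5) extend to entire functions on $\mathbb C^d$. Evaluating them at $i\xi$ gives

$$H(\xi)=\operatorname{Im}\sum_j\frac{i^j\langle A_j,\xi^{\otimes j}\rangle}{\sqrt{j!}}.$$

Differentiate termwise and apply Cauchy–Schwarz, using $\sum_{j\ge1}j^2r^{j-1}/j!=(1+r)e^r$:

$$|\langle\nabla H(\xi),h\rangle|\le\sum_{j\ge1}\|A_j[h]\|_F\frac{j\|\xi\|^{j-1}}{\sqrt{j!}}\le\|h\|_M(1+\|\xi\|)e^{\|\xi\|^2/2}.$$

By (3), $\nabla F(v)=\frac2\pi\int_0^\Omega k(\omega/\Omega)e^{-\omega^2/2}\nabla H(\omega v)\,d\omega$. The bound follows. ∎

**Lemma A.2.** *If $\|v-\theta^*\|^2\le1-s^2+r$ with $r\ge0$, then the model (1) satisfies*

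$$\|\hat\theta-\theta^*\|^2\le1/N+r+|\langle u,v\rangle|.$$

*Proof.* We have $N(\hat\theta-\theta^*)=au+(1+\lambda^2)(v-\theta^*)$. Since $u\perp\theta^*$ and $1-s^2=1/(1+\lambda^2)$,

$$N^2\|\hat\theta-\theta^*\|^2\le N+(1+\lambda^2)^2r+2a(1+\lambda^2)|\langle u,v\rangle|.$$

Both $2a$ and $1+\lambda^2$ are at most $N$. ∎

## Appendix B: Proofs of Theorem 3.1 and Corollary 3.2

**The learner.** Let $D=\lceil16L_1^2/\varepsilon^2\rceil=O(\varepsilon^{-6})$. Taking traces shows that $m\le d$, so the hypothesis on $m$ gives $D<d$. Let $\hat G$ be the empirical version of $G$, and let

$$\mathcal S=\{\theta:\|\theta\|=1,\ \hat G(\theta)\ge\Delta-\varepsilon/8\}.$$

Using only the samples $(x_i,Y_i)$, choose an orthogonal projection $P$ of rank $D$ with $\|P\theta\|\ge s$ for all $\theta\in\mathcal S$. If none exists, take a fixed projection of rank $D$. Return (1) with $v=Pz$.

**Step 1: A suitable projection exists.** The events $\{Y\operatorname{sign}\langle\theta,x\rangle=1\}$ form a class of VC dimension at most $d$, and so do the events with $-1$ in place of 1. By (F1), $\sup_\theta|\hat G-G|\le\varepsilon/8$ with probability at least $1-\delta/2$. Suppose this holds. Then $\theta^*\in\mathcal S$, and Lemma A.1(a) gives $F(\theta)\ge\Delta-3\varepsilon/4$ for all $\theta\in\mathcal S$.

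Let $P_0$ project onto the top $D$ eigenvectors of $M$. The remaining eigenvalues are at most $1/(D+1)$, because $\operatorname{tr}M\le1$. Every unit $\theta$ therefore has $\|\theta-P_0\theta\|_M<\varepsilon/(4L_1)$. Lemma A.1(c) with $R=1$ gives $F(P_0\theta)>\Delta-\varepsilon$ for $\theta\in\mathcal S$, and Lemma A.1(b) forces $\|P_0\theta\|>s$. Hence the learner's search succeeds, and its projection satisfies $\|P\theta^*\|\ge s$.

**Step 2: The student reveals $P\theta^*$.** Since $v=P\theta^*+Pu/a$,

$$\|v-\theta^*\|^2\le1-s^2+\|Pu\|^2/a^2,\qquad\langle u,v\rangle=\langle u,P\theta^*\rangle+\|Pu\|^2/a .$$

As $a\ge\alpha$, Lemma A.2 gives

$$\|\hat\theta-\theta^*\|^2\le\frac1N+\frac{2\|Pu\|^2}{\alpha^2}+|\langle u,P\theta^*\rangle| .$$

The projection $P$ is independent of $u$, so $\mathbb E\|Pu\|^2\le D/m$ and $\mathbb E\langle u,P\theta^*\rangle^2\le1/m$. By Markov's inequality, the probability that either of the last two terms exceeds $\nu/2$ is at most

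$$\frac{4D}{\alpha^2\nu m}+\frac4{\nu^2m}\le\frac\delta2 .$$

This proves Theorem 3.1. ∎

For Corollary 3.2, take $m=d-1$ and let $\varepsilon,\nu,\delta\to0$ slowly enough that the hypotheses hold. Continuity of $\Lambda$ gives the upper bound. Theorem 4.1 gives the lower bound. ∎

## Appendix C: Proof of Theorem 3.3

The points $z$, $\theta^*$ and $v_t$, and all segments between them, lie in the ball of radius $1/\alpha$. Since $\alpha^{-2}-1=a^{-2}$, we have $L_{1/\alpha}=L$.

**Step 1: Exact gradients.** The negative population gradient is

$$q(v)=\int_0^1\nabla F(z+t(v-z))\,dt,\qquad\text{so}\qquad\langle q(v),z-v\rangle=F(z)-F(v).$$

Let $\|v\|\le s$. Condition (6) bounds both $\|u\|_M$ and $\|z-\theta^*\|_M=\|u\|_M/a$ by $\zeta/L$. Lemma A.1(c) and $M\preceq I$ then give

$$\|q(v)\|\le L,\qquad|\langle q(v),u\rangle|\le\zeta,\qquad|\langle q(v),z-\theta^*\rangle|\le\zeta,\qquad|F(z)-F(\theta^*)|\le\zeta .$$

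Together with parts (a) and (b) of the lemma, these yield

$$\langle q(v),\theta^*-v\rangle\ge F(\theta^*)-F(v)-2\zeta\ge\varepsilon/2-2\zeta.\tag{8}$$

**Step 2: Sampling error.** Differentiating (3),

$$\nabla_v\ell_v(x)=\frac2\pi\int_0^\Omega k(\omega/\Omega)e^{\omega^2(\|v\|^2-1)/2}\big[\cos(\omega\langle v,x\rangle)\,x+\omega\sin(\omega\langle v,x\rangle)\,v\big]\,d\omega .$$

Hence $|\langle\nabla_v\mathcal L,h\rangle|\le L(1+|\langle x,h\rangle|)$ for unit $h$ and $\|v\|\le s$. In particular, $\nabla_v\mathcal L/(2L)$ is a gradient query in the sense of Section 4.3. Apply (F2) conditionally on $v_t$ and take a union bound. With probability at least $1-\delta$,

$$\|\hat q_t-q(v_t)\|\le\zeta\quad\text{for all }t<T.$$

The rest of the proof uses only this event.

**Step 3: Progress before projection.** Let $p_t=\hat q_t-\frac\varepsilon2v_t$, so that $\|p_t\|\le2L$. We have $\|\theta^*-v_t\|\le2$ and $\langle v_t,\theta^*-v_t\rangle\le\|v_t\|-\|v_t\|^2\le1/4$. By (8),

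$$\langle p_t,\theta^*-v_t\rangle\ge\varepsilon/2-4\zeta-\varepsilon/8\ge\varepsilon/4 .$$

With $\eta=\varepsilon/(16L^2)$, it follows that

$$\|v_t+\eta p_t-\theta^*\|^2\le\|v_t-\theta^*\|^2-\frac{\eta\varepsilon}2+4\eta^2L^2=\|v_t-\theta^*\|^2-\frac{\eta\varepsilon}4 .$$

**Step 4: The projection.** The ball of radius $s$ does not contain $\theta^*$, so projecting can increase the distance to it. However, every vector $y$ satisfies

$$\|\Pi y-\theta^*\|^2\le\max\{\|y-\theta^*\|^2,\ 1-s^2\}.$$

To see this, suppose $\|y\|>s$ and let $c=\cos(y,\theta^*)$. The point of norm $r$ on the ray through $y$ has squared distance $1-2rc+r^2$ to $\theta^*$. If $c\le s$, this increases for $r\ge s$, so projecting helps. If $c>s$, its value at $r=s$ is below $1-s^2$.

By induction from $v_0=0$, and because $T\eta\varepsilon/4\ge1$,

$$\|v_T-\theta^*\|^2\le\max\{1-T\eta\varepsilon/4,\ 1-s^2\}=1-s^2 .$$

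**Step 5: Overlap with the student's error.** The map $\Pi$ multiplies its argument by a number in $(0,1]$. So (4) gives

$$|\langle u,v_{t+1}\rangle|\le(1-\eta\varepsilon/2)\,|\langle u,v_t\rangle|+2\eta\zeta .$$

Thus $|\langle u,v_T\rangle|\le4\zeta/\varepsilon\le\nu$. Lemma A.2 with $r=0$ gives (2). ∎

## Appendix D: Proofs of the Lower Bounds

In all three proofs, $\theta^*$ is uniform on the sphere and the output $\hat\theta$ is normalized to unit length. A bound on average over instances implies the same bound for some instance.

### D.1 Proof of Theorem 4.1

Write $\Lambda=\Lambda(\Delta,\rho)$. Given $\theta^*$, let $u'$ be an independent copy of $u$, and set $w=(\Lambda\theta^*+u')/\sqrt{1+\Lambda^2}$. With $Z=\langle w,x\rangle$, let $y_c=\operatorname{sign}Z$. Let $y_r=-y_c$ if $|Z|\ge t_\rho$, and $y_r=y_c$ otherwise.

These teachers disagree with probability $\rho$. We can write $y^*=\operatorname{sign}(\Lambda Z+Z')$, so their gap is $\Psi_\rho(\Lambda)=\Delta$.

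Give the learner $w$, after which the data carry no further information about $\theta^*$. Let $Q$ project onto $\operatorname{span}(\theta_0,w)$. Given $(\theta_0,w)$, the law of $\theta^*$ is invariant under orthogonal maps that fix this plane pointwise. Hence $\mathbb E\langle\hat\theta,(I-Q)\theta^*\rangle^2\le1/(d-2)$, and

$$\langle\hat\theta,\theta^*\rangle\le\|Q\theta^*\|+o_P(1).$$

The number $\|Q\theta^*\|$ is the largest cosine between $\theta^*$ and a vector in the plane. Such a vector has the form $(pa+q\Lambda)\theta^*+pu+qu'$ for scalars $p,q$. The squared cotangent of its angle with $\theta^*$ is

$$\frac{(pa+q\Lambda)^2}{\|pu+qu'\|^2}\le\frac{a^2+\Lambda^2}{1-|\langle u,u'\rangle|}.$$

Since $\langle u,u'\rangle\to0$ in probability and errors are bounded, the theorem follows. ∎

### D.2 A Family of Periodic Teachers

Condition on $\theta_0$. Then $\theta^*=\alpha\theta_0+\beta w$, where $w$ now denotes a uniform unit vector in $\theta_0^\perp$. For a frequency $\omega\ge2$ with $b:=2\Delta\omega\le1$, define randomized teachers by

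$$y_r=-y_c,\qquad\mathbb E[y_c|x]=b\,g_w(x),\qquad g_w(x)=\sin(\omega\langle\alpha\theta_0+\beta w,x\rangle).$$

Under the *null law*, $y_c=-y_r$ is a fair coin independent of $x$. We record three facts.

**The gap is at least $\Delta$.** Let $I(\omega)=\mathbb E\sin(\omega|Z|)$. Integration by parts gives $I'=\sqrt{2/\pi}-\omega I$, and $I(0)=0$. Using $1\ge t/\omega$ inside the integral,

$$I(\omega)=\sqrt{\tfrac2\pi}\,e^{-\omega^2/2}\int_0^\omega e^{t^2/2}\,dt\ge\sqrt{\tfrac2\pi}\,\frac{1-e^{-\omega^2/2}}\omega\ge\frac1{2\omega}.$$

The gap is $bI(\omega)\ge\Delta$.

**Distant instances are nearly orthogonal.** Let $c=\langle w,w'\rangle$ and $\gamma=\omega^2\beta^2$. The product formula for sines and $\mathbb E\cos\langle\xi,x\rangle=e^{-\|\xi\|^2/2}$ give

$$\mathbb E[g_wg_{w'}]\le\tfrac12e^{-\gamma(1-c)}.\tag{9}$$

**Independent instances are distant.** For independent uniform $w,w'$ and $d\geq4$, the density of $c$ is at most

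$$\sqrt d\,(1-c^2)^{(d-4)/2}.\tag{10}$$

### D.3 Proof of Theorem 4.2

Choose $\omega$ so that $\gamma=8\log(1/\nu)$. Then $\omega\ge2$, and the hypotheses give $b\le1$ and $nb^2\le d/8$.

Let $w'$ be a fresh draw from the posterior of $w$. For every learner,

$$\mathbb E\langle\hat\theta,\theta^*\rangle\le\alpha+\mathbb E\big\|\mathbb E[w\mid\text{data}]\big\|\le\alpha+\sqrt{\mathbb E\langle w,w'\rangle}.$$

It therefore suffices to show that $\Pr[\langle w,w'\rangle\ge\nu^2]\to0$.

Let $J_w=\prod_{i\le n}(1+bY_ig_w(x_i))$ be the likelihood ratio against the null law, and let $\bar J=\mathbb E_wJ_w$. The triple $(w,w',\text{data})$ has density $J_wJ_{w'}/\bar J$ with respect to independent uniform $w,w'$ and null data. For any $t>0$, we have $\Pr[\bar J\le t]=\mathbb E_{\rm null}[\bar J\,\mathbf 1\{\bar J\le t\}]\le t$. Hence

$$\Pr[\langle w,w'\rangle\ge\nu^2]\le t+\frac1t\,\mathbb E_{w,w'\text{ independent}}\Big[\big(1+b^2\,\mathbb E_x[g_wg_{w'}]\big)^n\mathbf 1\{c\ge\nu^2\}\Big].$$

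For $c\ge\nu^2$ we have $e^{-\gamma(1-c)}\le4c^2$. This is immediate when $c\ge1/2$, and otherwise the left side is at most $e^{-\gamma/2}=\nu^4\le c^2$. By (9), the $n$-th power above is then at most $e^{dc^2/4}$. By (10), the expectation is at most

$$\sqrt d\int_{\nu^2}^1e^{dc^2/4-(d-4)c^2/2}\,dc\longrightarrow0 .$$

Letting $d\to\infty$ and then $t\to0$ completes the proof. ∎

### D.4 Proof of Theorem 4.3

Take $\omega=1/(2\Delta)$, so that $b=1$. Let $r=e^{-7}$ and $c_0=r^2/16$, so that $(\tau/2)^2=e^{-\gamma r^2/2}$.

Fix a query $\phi$ and put $f(x)=\frac12\big(\phi(x,1,-1)-\phi(x,-1,1)\big)$. The true answer and the null answer differ by $\mathbb E[fg_w]$. For a unit vector $h$, let $E$ be the set of $w$ with $\mathbb E[\langle f,h\rangle g_w]>\tau/2$, and suppose it has probability $p>0$.

Since $\mathbb E\langle f,h\rangle^2\le1$, Cauchy–Schwarz gives, for independent uniform $w,w'$,

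$$(\tau/2)^2\le\big\|\mathbb E[g_w\mid w\in E]\big\|_{L^2}^2=\mathbb E\big[\mathbb E_x[g_wg_{w'}]\ \big|\ w,w'\in E\big].$$

Split according to whether $c\le1-r^2/2$. On that event, (9) bounds the inner expectation by $\frac12(\tau/2)^2$. The complementary event has probability at most $\sqrt d\,r^{d-2}$ by (10), and on it the inner expectation is at most $\frac12$. Hence

$$(\tau/2)^2\le\tfrac12(\tau/2)^2+\frac{\sqrt d\,r^{d-2}}{2p^2}.$$

So $p\le e^{-3d}$ for all large $d$, uniformly in $\phi$ and $h$.

The unit sphere has a $\frac12$-net of size at most $5^d$. A vector of norm above $\tau$ has inner product above $\tau/2$ with some point of this net. The null answer to $\phi$ is therefore $\tau$-accurate except with probability at most $5^de^{-3d}$ over $w$.

Let the oracle return the null answer whenever it is $\tau$-accurate, and the true answer otherwise. Fix the learner's randomness and consider the queries it makes when it receives only null answers. These queries do not depend on $w$. With probability at least $1-e^d5^de^{-3d}=1-o(1)$, all of their null answers are accurate.

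On this event, the learner outputs a unit vector $\tilde\theta$ that does not depend on $w$. Finally,

$$\mathbb E\langle\tilde\theta,\theta^*\rangle=\alpha\langle\tilde\theta,\theta_0\rangle\le\alpha,$$

so $\mathbb E\langle\hat\theta,\theta^*\rangle\le\alpha+o(1)$. ∎
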